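# Exact Standardized Mutual Information in Õ(N^{4/3}) Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardizing the mutual information between two clusterings requires its variance under the permutation model. For $N$ records and clusterings with $r$ and $c$ clusters, the known exact formula takes $O(rcN^3)$ arithmetic operations. In this paper, we derive a new exact formula that replaces the sum over pairs of cells by squares of polynomials. We show that it can be evaluated in $O(N^{4/3}\log^{2/3}N)$ arithmetic operations for all numbers and sizes of clusters, and in $O(N\log N)$ if either clustering has a bounded number of clusters. After a precomputation of $O(N^2\log^2N)$ operations that depends only on $N$, every pair of clusterings takes $O(N\log N)$ operations. These bounds hold for every measure that adds up one fixed function of the cell counts. We also bound the bit complexity of computing the variance to a prescribed accuracy. Finally, we compute the exact moment of any fixed order $q\ge3$ in $O(N^{q-1}\log N)$ arithmetic operations.

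## 1. Introduction

A clustering is often judged by its agreement with a reference, and the mutual information (MI) is a standard measure of this agreement. Part of any observed agreement is due to chance. The Adjusted Mutual Information (AMI) of Vinh et al. (2009) accounts for it by subtracting the mean of MI over random permutations of the records. Romano et al. (2014) showed that AMI still favors candidates with many clusters, and proposed the Standardized Mutual Information

$$\mathrm{SMI}=\frac{\mathrm{MI}-E[\mathrm{MI}]}{\sqrt{\mathrm{Var}(\mathrm{MI})}},$$

which is defined whenever the variance is positive. Their main theorem is an exact formula for the variance. It takes $O(\max\{rcN^3,c^2N^3\})$ operations, which is $O(rcN^3)$ if the table is oriented so that $r\ge c$.

The cubic growth is a property of the formula and not only of its analysis. For example, let both clusterings consist of $r\ge3$ clusters of equal size. The formula visits $\Theta(r^4)$ pairs of cells and sums over $\Theta((N/r)^3)$ triples of counts for each. It therefore has $\Theta(rN^3)$ terms. The cost is highest when there are many clusters, which is where standardization is most needed.

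Our starting observation is that, in the basis of falling factorials, two distinct cells interact only through the sum of two degrees. Sums over pairs of cells then become products of polynomials. All the resulting terms but one can be computed in near-linear time. For the remaining term we treat small and large clusters by different methods.

The contributions of this paper are:

i) a new exact variance formula for measures that are sums over cells (Theorem 1), whose cost for arbitrary cell functions is within a logarithmic factor of the size of their tables of values (Theorem 2);

ii) an $O(N^{4/3}\log^{2/3}N)$ algorithm for the variance of MI, valid for all marginals (Theorem 3);

iii) a precomputation that reduces the cost to $O(N\log N)$ per comparison (Theorem 4);

iv) a bound on bit complexity (Theorem 5), and an extension to higher moments (Theorem 6).

| Quantity | Romano et al. (2014) | This paper |
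|---|---|---|
| $E[\mathrm{MI}]$ | $O(\max\{r,c\}N)$ | $O(N\log N)$ |
| $\mathrm{Var}(\mathrm{MI})$, all marginals | $O(rcN^3)$ | $O(N^{4/3}\log^{2/3}N)$ |
| $\mathrm{Var}(\mathrm{MI})$, $c$ bounded | $O(rN^3)$ | $O(N\log N)$ |
| $\mathrm{Var}(\mathrm{MI})$, $M$ pairs with the same $N$ | $O(MrcN^3)$ | $O(M^{2/3}N^{4/3}\log^2N+MN\log N)$ |
| $E[\mathrm{MI}^q]$, fixed $q\ge3$ | not treated | $O(N^{q-1}\log N)$ |

*Table 1. Arithmetic operations for exact computation.*

## 2. Background and Related Work

We first discuss earlier approaches to these moments, and then fix the notation and the standard tools that we use.

### 2.1. Computing Adjustments for Chance

Hubert & Arabie (1985) used the permutation model to adjust the Rand index, and Vinh et al. (2009) did the same for MI. Romano et al. (2016) extended the variance formula of Romano et al. (2014) to all measures that are affine in a sum $\sum_{ij}\phi_{ij}(n_{ij})$ over cells. This family includes the Tsallis versions of MI, for which their bound is again $O(N^3c\max\{r,c\})$. We know of no better published bound for the exact variance of MI.

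Later work has lowered the cost by changing the task. Lazarenko & Bonald (2021) average over single swaps rather than over all permutations, which gives a different measure. Klede et al. (2023a) point to the $O(rcN^3)$ cost as a possible reason for the limited use of SMI, and estimate the mean and variance by Monte Carlo sampling. Klede et al. (2023b) obtain a fast standardized measure by moving to the Rand index, whose cell function is quadratic.

For cell functions of low degree, exact moments are classical. See Haldane (1940) and Mielke & Berry (1985) for the chi-square statistic. The factorial moment identity in Lemma 1 below belongs to this literature. Expansions in falling factorials have also been used for the moments of a different, non-polynomial statistic under multinomial sampling (arXiv:2612.39104). For MI the degree of the expansion can be of order $N$, so the difficulty lies in evaluating it.

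Two general algorithmic ideas are borrowed as well. Handling small and large objects separately is familiar from cycle counting (Alon et al., 1997). The recursion in Theorem 4 is a two-variable form of the binary splitting used in computer algebra.

### 2.2. Notation and Standard Tools

Let $\mathbf A$ and $\mathbf B$ partition $N\ge2$ records into nonempty clusters $A_1,\dots,A_r$ and $B_1,\dots,B_c$, of sizes $a_i$ and $b_j$. In the permutation model, $n_{ij}=|\{u\in A_i:\sigma(u)\in B_j\}|$ for a uniformly random permutation $\sigma$ of the records. Put $m_{ij}=\min\{a_i,b_j\}$ and $L=\sum_{ij}m_{ij}$. Then

$$N\le L\le N\min\{r,c\},\qquad \sum_{ij}m_{ij}^2\le\sum_{ij}a_ib_j=N^2. \tag{1}$$

Logarithms are in base 2, and $H$ denotes entropy. With $f(n)=n\log n$ and $f(0)=0$,

$$\mathrm{MI}=\frac1N\sum_{ij}f(n_{ij})+H(\mathbf A)+H(\mathbf B)-\log N. \tag{2}$$

Only the first term is random. It is therefore enough to study statistics $S=\sum_{ij}\phi_{ij}(n_{ij})$. We say that $S$ has a *common cell function* $f$ if $\phi_{ij}=f$ for all $i,j$. Up to affine maps determined by the marginals, this case covers MI, the variation of information, the $G$-statistic and the Tsallis measures.

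**Cost model.** As in the earlier bounds, an arithmetic operation has unit cost, except in Section 3.4. The input consists of the marginals and the values of the cell functions. For MI, these values take $N$ logarithms to produce. We use the following facts (von zur Gathen & Gerhard, 2013, Chapters 8 and 10), for $m\ge 2$ and with the roots of unity for the fast Fourier transform available:

- Two polynomials of degree at most $m$ can be multiplied in $O(m\log m)$ operations.
- Two bivariate polynomials of degree at most $m$ in each variable can be multiplied in $O(m^2\log m)$ operations.
- A polynomial of degree at most $m$ can be evaluated at $O(m)$ points in $O(m\log^2m)$ operations.

**Newton coefficients.** Write $(n)_k=n(n-1)\cdots(n-k+1)$, with $(n)_0=1$. For an integer $n\ge0$, this vanishes when $k>n$. Every function $\phi$ on $\{0,\dots,m\}$ satisfies Newton's interpolation formula

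$$\phi(n)=\sum_{k=0}^m\widehat\phi(k)\,(n)_k,\qquad \widehat\phi(k)=\sum_{n=0}^k\frac{\phi(n)}{n!}\cdot\frac{(-1)^{k-n}}{(k-n)!}. \tag{3}$$

The second sum is a convolution, so one polynomial multiplication gives all the coefficients. Note that $\widehat\phi(k)$ does not depend on $m$.

Set $h_s=1/(N)_s$ for $0\le s\le N$, and $h_s=0$ for $s>N$. A dot in place of an index denotes summation over that index.

**Lemma 1** (classical). *For all nonnegative integers $k_{ij}$,*

$$E\Big[\prod_{ij}(n_{ij})_{k_{ij}}\Big]=h_{k_{\cdot\cdot}}\prod_i(a_i)_{k_{i\cdot}}\prod_j(b_j)_{k_{\cdot j}}.$$

*Proof.* Take $s=k_{\cdot\cdot}$ positions, and tag $k_{ij}$ of them with the cell $(i,j)$. The product on the left counts the ways to fill the positions with distinct records that lie in the tagged cells. Both sides vanish if $s>N$. Otherwise, there are $\prod_i(a_i)_{k_{i\cdot}}$ choices of distinct records in the required clusters of $\mathbf A$. There are $\prod_j(b_j)_{k_{\cdot j}}$ choices of distinct images in the required clusters of $\mathbf B$. The permutation maps the chosen records to the chosen images with probability $1/(N)_s$. □

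## 3. Exact Standardization

Section 3.1 gives the variance formula, and Section 3.2 shows how to evaluate it. Sections 3.3 to 3.5 treat repeated comparisons, finite precision and higher moments.

### 3.1. A Polynomial Formula for the Variance

Define linear functionals on polynomials in $x$ by

$$\Lambda(x^s)=h_s,\qquad \Lambda_a(x^s)=(a)_s\,h_s.$$

To each cell we attach four polynomials, where every sum runs over $0\le k\le m_{ij}$:

$$P_{ij}=\sum_k\widehat{\phi_{ij}}(k)\,(a_i)_k(b_j)_k\,x^k,\qquad Q_{ij}=\sum_k\widehat{\phi_{ij}^2}(k)\,(a_i)_k(b_j)_k\,x^k,$$

$$R_{ij}=\sum_k\widehat{\phi_{ij}}(k)\,(b_j)_k\,x^k,\qquad C_{ij}=\sum_k\widehat{\phi_{ij}}(k)\,(a_i)_k\,x^k.$$

**Theorem 1.** *Under the permutation model, $S=\sum_{ij}\phi_{ij}(n_{ij})$ has mean $\Lambda(P_{\cdot\cdot})$ and variance $E[S^2]-\Lambda(P_{\cdot\cdot})^2$, where*

$$
\begin{aligned}
E[S^2]={}&\Lambda(Q_{\cdot\cdot})+\sum_i\Lambda_{a_i}\Big(R_{i\cdot}^2-\sum_jR_{ij}^2\Big)+\sum_j\Lambda_{b_j}\Big(C_{\cdot j}^2-\sum_iC_{ij}^2\Big)\\
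&+\Lambda\Big(P_{\cdot\cdot}^2-\sum_iP_{i\cdot}^2-\sum_jP_{\cdot j}^2+\sum_{ij}P_{ij}^2\Big).
\end{aligned} \tag{4}
$$

*Proof.* By (3) and Lemma 1, $E[\phi_{ij}(n_{ij})]=\Lambda(P_{ij})$, which gives the mean. For the second moment, we sum $E[\phi_{ij}(n_{ij})\phi_{i'j'}(n_{i'j'})]$ over ordered pairs of cells.

**Case 1: $i'=i$, $j'=j$.** The formula for the mean, applied to the functions $\phi_{ij}^2$, gives the total $\Lambda(Q_{\cdot\cdot})$.

**Case 2: $i'=i$, $j'\ne j$.** By Lemma 1,

$$E[(n_{ij})_k(n_{ij'})_l]=h_{k+l}\,(a_i)_{k+l}\,(b_j)_k(b_{j'})_l.$$

By (3), the pair contributes $\Lambda_{a_i}(R_{ij}R_{ij'})$. Summing over $i$ and $j\ne j'$ gives the second term of (4).

**Case 3: $i'\ne i$, $j'=j$.** Exchanging rows and columns in Case 2 gives the third term.

**Case 4: $i'\ne i$, $j'\ne j$.** By Lemma 1,

$$E[(n_{ij})_k(n_{i'j'})_l]=h_{k+l}\,(a_i)_k(b_j)_k\,(a_{i'})_l(b_{j'})_l.$$

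The pair therefore contributes $\Lambda(P_{ij}P_{i'j'})$. To sum over these pairs, multiply $P_{ij}P_{i'j'}$ by $(1-\delta_{ii'})(1-\delta_{jj'})$ and sum over all four indices. Expanding the product gives the last term of (4). □

**Theorem 2.** *For arbitrary cell functions, given by their values on $\{0,\dots,m_{ij}\}$, the mean and variance of $S$ can be computed in $O(L\log N)$ arithmetic operations. This is $O(\min\{r,c\}N\log N)$. If all cluster sizes are at most $N/2$, every deterministic algorithm for the variance must read at least $L$ of these values in the worst case.*

*Proof.* The polynomials of cell $(i,j)$ are formed and squared in $O(m_{ij}\log N)$ operations. Their row, column and overall sums are formed in $O(L)$ operations. These sums have degrees at most $a_i$, $b_j$ and $N$ respectively, so squaring all of them costs $O(N\log N)$. Applying a functional takes time linear in the degree. The upper bound now follows from (1).

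If all sizes are at most $N/2$, every $n\in\{0,\dots,m_{ij}\}$ satisfies $0<\Pr(n_{ij}=n)<1$. Run an algorithm on the input in which all values are 0, so that the variance is 0. If it leaves some value $\phi_{ij}(n)$ unread, changing that value to 1 makes the variance positive and does not change the output. □

### 3.2. Computational Complexity for Mutual Information

The quantity $L$ can be as large as $N^2$. With a common cell function, however, we need not visit every cell.

**Theorem 3.** *Let $S$ have a common cell function. For all marginals, $E[S]$ can be computed exactly in $O(N\log N)$ arithmetic operations, and $\mathrm{Var}(S)$ in*

$$O\Big(\min\big\{N^{4/3}\log^{2/3}N,\ \min\{r,c\}\,N\log N\big\}\Big)$$

*arithmetic operations. In particular, these bounds hold for $E[\mathrm{MI}]$ and $\mathrm{Var}(\mathrm{MI})$.*

We first isolate the only expensive term of (4). Let $f$ be the common cell function. For $0\le k,l\le N$, put $g_k=\widehat f(k)$ and $\omega_{kl}=g_kg_lh_{k+l}$. Define

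$$K(a,b)=\sum_{k,l=0}^N\omega_{kl}\,(a)_k(a)_l\,(b)_k(b)_l,\qquad D=\sum_{ij}K(a_i,b_j).$$

Since $K(a_i,b_j)=\Lambda(P_{ij}^2)$, the number $D$ is the contribution of the last sum in (4).

**Lemma 2.** *Both $E[S]$ and $E[S^2]-D$ can be computed in $O(N\log N)$ operations.*

*Proof.* Let $\alpha_k=\sum_i(a_i)_k$ and $\beta_k=\sum_j(b_j)_k$. A cluster of size $a$ contributes only for $k\le a$, so both sequences can be computed in $O(N)$ operations.

For a sequence $u$, write $F[u]=\sum_{k=0}^Ng_ku_kx^k$. We multiply sequences term by term, and write $\langle a\rangle$ for the sequence $k\mapsto(a)_k$. Then $P_{ij}=F[\langle a_i\rangle\langle b_j\rangle]$, and so

$$P_{i\cdot}=F[\langle a_i\rangle\beta],\qquad P_{\cdot j}=F[\alpha\langle b_j\rangle],\qquad P_{\cdot\cdot}=F[\alpha\beta].$$

The polynomials $R_{ij}$ and $F[\langle b_j\rangle]$ agree in all degrees up to $a_i$, and $\Lambda_{a_i}$ vanishes on higher powers of $x$. We may therefore replace $R_{ij}$ by $F[\langle b_j\rangle]$ in (4), and likewise $C_{ij}$ by $F[\langle a_i\rangle]$. This gives $E[S]=\Lambda(F[\alpha\beta])$ and

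$$
\begin{aligned}
E[S^2]-D={}&\sum_{s=0}^Nh_s\,\widehat{f^2}(s)\,\alpha_s\beta_s\\
&+\sum_{s=0}^Nh_s\alpha_s\,[x^s]\Big(F[\beta]^2-\sum_jF[\langle b_j\rangle]^2\Big)\\
&+\sum_{s=0}^Nh_s\beta_s\,[x^s]\Big(F[\alpha]^2-\sum_iF[\langle a_i\rangle]^2\Big)\\
&+\Lambda\Big(F[\alpha\beta]^2-\sum_iF[\langle a_i\rangle\beta]^2-\sum_jF[\alpha\langle b_j\rangle]^2\Big),
\end{aligned} \tag{5}
$$

where $[x^s]$ extracts a coefficient. Formula (5) squares three polynomials of degree at most $N$. For each cluster, it also squares two polynomials of degree at most the size of that cluster. These degree bounds add up to $7N$, so the total cost is $O(N\log N)$. □

It remains to compute $D$. Fix an integer $T$ with $1\le T\le N$, and let

$$I_T=\{i:a_i>T\},\qquad J_T=\{j:b_j>T\},\qquad D_T=\sum_{i\in I_T}\sum_{j\in J_T}K(a_i,b_j).$$

Let $K_T$ be the sum that defines $K$, restricted to $k,l\le T$. Since $(a)_k=0$ for $k>a$, all cluster sizes $a,b$ satisfy

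$$K(a,b)=K_T(a,b)\quad\text{whenever }\min\{a,b\}\le T. \tag{6}$$

**Lemma 3.** *Given the coefficients $g_k$:*

*(a) $D_T$ can be computed in $O(N^2T^{-1}\log N)$ operations.*

*(b) For any set $I$ of rows and any set $J$ of columns, $\sum_{i\in I}\sum_{j\in J}K_T(a_i,b_j)$ can be computed in $O(N+T^2)$ operations.*

*Proof.* (a) The value $K(a_i,b_j)=\Lambda(P_{ij}^2)$ needs one squaring in degree at most $b_j$. A whole row thus costs $O(N\log N)$, and $|I_T|\le N/T$.

(b) Let $G_I(k,l)=\sum_{i\in I}(a_i)_k(a_i)_l$ and $G'_J(k,l)=\sum_{j\in J}(b_j)_k(b_j)_l$. The required sum equals

$$\sum_{k,l=0}^T\omega_{kl}\,G_I(k,l)\,G'_J(k,l). \tag{7}$$

We have $(a)_{l+1}=(a-l)(a)_l$ and $(a-l)(a)_k=(a)_{k+1}+(k-l)(a)_k$. Hence

$$G_I(k,l+1)=G_I(k+1,l)+(k-l)\,G_I(k,l). \tag{8}$$

The coefficients of this recurrence do not involve the cluster sizes. The initial values $G_I(k,0)=\sum_{i\in I}(a_i)_k$ for $k\le2T$ cost $O(N)$ in total. Proceeding in increasing $l$, recurrence (8) gives each entry with $k+l\le2T$ in constant time. The same applies to $G'_J$. Finally, (7) has $O(T^2)$ terms. □

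*Proof of Theorem 3.* By (6),

$$D=\sum_{ij}K_T(a_i,b_j)-\sum_{i\in I_T}\sum_{j\in J_T}K_T(a_i,b_j)+D_T. \tag{9}$$

Lemmas 2 and 3 therefore give the variance in $O(N\log N+T^2+N^2T^{-1}\log N)$ operations. Choose $T=\lceil(N^2\log N)^{1/3}\rceil$, which is at most $N$. The cost becomes $O(N^{4/3}\log^{2/3}N)$. The other bound on the variance is Theorem 2, and the bound on the mean is Lemma 2. The statements about MI follow from (2). □

Identity (9) is exact for every $T$. The threshold affects only the running time.

### 3.3. Many Comparisons

SMI is intended for choosing among many clusterings of one dataset. The function $K$ depends on $N$ and $f$ but not on the clusterings, so work can be shared between comparisons.

**Theorem 4.** *Fix $N$, a common cell function $f$, and an integer $1\le T\le N$. In $O(N\log N+T^2\log^2N)$ arithmetic operations one can build a table of $O(T^2)$ numbers, after which the exact variance for any marginals takes $O(N^2T^{-1}\log N)$ operations. In particular:*

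*(a) After $O(N^2\log^2N)$ operations of precomputation, each pair of clusterings of $N$ records takes $O(N\log N)$ operations.*

*(b) Any $M$ such pairs take $O(M^{2/3}N^{4/3}\log^2N+MN\log N)$ operations in total.*

*Proof.* Regard $K_T(y,z)$ as a polynomial of degree at most $2T$ in each variable.

**Step 1: the coefficients of $K_T$.** Let $t$ be the least power of two greater than $T$. In this step, set $\omega_{kl}=0$ when $k>T$ or $l>T$. Define

$$U_{k,s}=(y-k)_s(z-k)_s,\qquad W_{k,l,s}=\sum_{0\le u,v<s}\omega_{k+u,\,l+v}\,U_{k,u}\,U_{l,v}.$$

Then $W_{k,l,1}=\omega_{kl}$ and $W_{0,0,t}=K_T$. Since $U_{k,s+u}=U_{k,s}U_{k+s,u}$, splitting the square of indices into four gives

$$W_{k,l,2s}=W_{k,l,s}+U_{k,s}W_{k+s,l,s}+U_{l,s}W_{k,l+s,s}+U_{k,s}U_{l,s}W_{k+s,l+s,s}.$$

Apply this for $s=1,2,4,\dots,t/2$, with $k$ and $l$ ranging over the multiples of $2s$ in $[0,t)$. All the polynomials have degree $O(s)$ in each variable, and $U_{k,s}$ can be expanded directly in $O(s^2)$ operations. One application thus costs $O(s^2\log N)$. There are $(t/2s)^2$ applications for each $s$, so the total is $O(T^2\log^2N)$.

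**Step 2: the table.** Evaluate $K_T$ on the grid $\{0,\dots,2T\}^2$, one variable at a time. This takes $O(T)$ univariate multipoint evaluations, hence $O(T^2\log^2N)$ operations.

For an integer $1\le a\le T$, only the terms with $k,l\le a$ survive in $K(a,z)$. Thus $K(a,z)=K_T(a,z)$, and this polynomial has degree at most $2a$ in $z$. Applying (3) to its values at $0,\dots,2a$ gives numbers $\tau(a,s)$ such that

$$K(a,z)=\sum_{s=0}^{2a}\tau(a,s)\,(z)_s$$

as polynomials. These numbers form the table, and cost a further $O(T^2\log N)$ operations.

**Step 3: a query.** Given the marginals, put $\alpha'_s=\sum_{i\in I_T}(a_i)_s$. Because $K$ is symmetric,

$$D=\sum_{i\notin I_T}\sum_{s=0}^{2a_i}\tau(a_i,s)\,\beta_s+\sum_{j\notin J_T}\sum_{s=0}^{2b_j}\tau(b_j,s)\,\alpha'_s+D_T.$$

The two double sums have $O(N)$ terms. Lemmas 2 and 3(a) now give the stated cost per query.

For (a), take $T=N$. For (b), take $T=\min\{N,\lceil(MN^2)^{1/3}\rceil\}$. □

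### 3.4. Finite Precision

The formulas above involve large numbers of both signs, so they should not be evaluated naively in fixed-precision floating point. Instead, we can round $f$ once and then work with exact integers. Here $\tilde O$ hides powers of $\log N$ and $\log p$.

**Theorem 5.** *For all marginals and every integer $p\ge2$, $\mathrm{Var}(\mathrm{MI})$ can be computed deterministically with absolute error at most $2^{-p}$ in $\tilde O(N^2+N^{4/3}p)$ bit operations.*

*Proof.* Integer multiplication and division take quasi-linear time. So does multiplication of integer polynomials, measured against the degree times the coefficient length (von zur Gathen & Gerhard, 2013, Chapters 8 and 9). Logarithms can be computed in time quasi-linear in the precision (Brent, 1976).

**Rounding.** Let $w=p+\lceil\log(2N+1)\rceil$. Choose integers $\tilde f(n)$ within 1 of $2^wn\log n$, with $\tilde f(0)=0$. This costs $\tilde O(Nw)$. At most $N$ cells are nonzero, so the random variables

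$$\frac1N\sum_{ij}n_{ij}\log n_{ij}\qquad\text{and}\qquad\frac{2^{-w}}N\sum_{ij}\tilde f(n_{ij})$$

differ by at most $2^{-w}$. Their standard deviations then differ by at most $2^{-w}$ as well. The first variable lies in $[0,\log N]$, so the variances differ by at most $2^{-w}(2\log N+1)\le2^{-p}$. It remains to evaluate the mean, (5) and (9) exactly for the cell function $\tilde f$, with $T$ as in the proof of Theorem 3.

**Newton coefficients.** For this cell function, $d_k=k!\,g_k=\sum_n(-1)^{k-n}\binom kn\tilde f(n)$ is an integer of $O(w+k+\log N)$ bits. Convolving the integer sequences $\tilde f(n)N!/n!$ and $(-1)^nN!/n!$ gives $(N!)^2g_k$. Hence all the $d_k$ are found in $\tilde O(N(N+w))$ bit operations. The same holds for $\tilde f^2$.

**Squares.** In every polynomial $F[u]$ that we square, $u_k$ is a multiple of $k!$ and is at most $N^{2k+2}$. The coefficient of $x^k$ is therefore the integer $d_ku_k/k!$, which has $O(w+(k+1)\log N)$ bits. The same length bound holds for the squares and for sums of at most $N^2$ of them. The sequences $\alpha$ and $\beta$ cost $\tilde O(N^2)$. After that, forming, squaring and accumulating a polynomial of degree at most $m$ costs $\tilde O(m(m+w))$.

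The squares in (5) thus cost $\tilde O(N(N+w))$. By (1), those in $D_T$ cost

$$\tilde O\Big(\sum_{i\in I_T}\sum_{j\in J_T}(m_{ij}^2+wm_{ij})\Big)=\tilde O(N^2+wN^2/T).$$

**The recurrence.** The entries in (8) have $O(T\log N)$ bits, and the initial values cost $\tilde O(N^2)$. Since $k!\,l!$ divides $G_I(k,l)$, each product $g_kg_lG_I(k,l)G'_J(k,l)$ is an integer of $O(w+T\log N)$ bits. We accumulate these integers according to $s=k+l$, at a total cost of $\tilde O(T^2(T+w))$.

**Assembly.** Each of the two moments now has the form $\sum_{s=0}^Nh_sz_s$, where the $z_s$ are integers of $O(w+N\log N)$ bits. As $N!\,h_s=(N-s)!$, we obtain the variance as an exact fraction in a further $\tilde O(N(N+w))$ bit operations. Substituting the value of $T$ gives the theorem. □

### 3.5. Higher Moments

The same expansion gives the skewness, the kurtosis and all further moments of fixed order.

**Theorem 6.** *Fix an integer $q\ge3$, and let $S$ have a common cell function. For all marginals, $E[S^q]$ can be computed exactly in $O(N^{q-1}\log N)$ arithmetic operations, with a constant that depends only on $q$. The same holds for $E[\mathrm{MI}^q]$.*

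*Proof.* Expand $S^q$ as a sum over $q$-tuples of cells. Group the tuples according to which row indices coincide and which column indices coincide. The number of groups depends only on $q$.

A group is described by a simple bipartite graph without isolated vertices. It has row vertices $\mathcal R$, column vertices $\mathcal C$, and edges $e=1,\dots,d$, where edge $e$ occurs $\mu_e\ge1$ times in the tuple and $\sum_e\mu_e=q$. The tuples in the group correspond to pairs of injections $\iota:\mathcal R\to\{1,\dots,r\}$ and $\kappa:\mathcal C\to\{1,\dots,c\}$.

For $\mathbf k\in\{0,\dots,N\}^d$, let $k(u)$ be the sum of $k_e$ over the edges at the vertex $u$. By (3) and Lemma 1, the group contributes

$$\sum_{\mathbf k}h_{k_1+\dots+k_d}\prod_e\widehat{f^{\mu_e}}(k_e)\Big(\sum_\iota\prod_{u\in\mathcal R}(a_{\iota(u)})_{k(u)}\Big)\Big(\sum_\kappa\prod_{v\in\mathcal C}(b_{\kappa(v)})_{k(v)}\Big).$$

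We remove the injectivity by Möbius inversion on set partitions (Rota, 1964). For any numbers $x_u(i)$,

$$\sum_{\iota\text{ injective}}\ \prod_{u\in\mathcal R}x_u(\iota(u))=\sum_\pi\prod_{X\in\pi}\Big((-1)^{|X|-1}(|X|-1)!\sum_i\prod_{u\in X}x_u(i)\Big),$$

where $\pi$ ranges over the partitions of $\mathcal R$. It therefore suffices to evaluate, for fixed partitions $\pi$ of $\mathcal R$ and $\pi'$ of $\mathcal C$,

$$Z=\sum_{\mathbf k}h_{k_1+\dots+k_d}\prod_e\widehat{f^{\mu_e}}(k_e)\prod_{X\in\pi}\Big(\sum_i\prod_{u\in X}(a_i)_{k(u)}\Big)\prod_{Y\in\pi'}\Big(\sum_j\prod_{v\in Y}(b_j)_{k(v)}\Big).$$

Each edge meets one row block $X$ and one column block $Y$. A table of factorials supplies each falling factorial in constant time. If $d=1$, then $Z$ is a mean and Lemma 2 applies. Let $d\ge2$. We use the fact that a sum of the form

$$\sum_{k_1,k_2=0}^m\xi(k_1)\,\eta(k_2)\,\zeta(k_1+k_2),\qquad 1\le m\le N, \tag{10}$$

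takes one convolution, and so $O(m\log N)$ operations.

**Case 1: $\pi$ or $\pi'$ has at least two blocks.** By symmetry, assume that edges 1 and 2 meet different column blocks. Fix $k_3,\dots,k_d$, which can be done in $O(N^{q-2})$ ways.

A block that meets neither edge 1 nor edge 2 contributes a scalar, computed in $O(N)$ operations. A block that meets exactly one of them contributes a function of $k_1$ alone or of $k_2$ alone. This function can be tabulated in $O(N)$ operations, because the term of a cluster vanishes once the variable exceeds the size of that cluster.

If no block meets both edges, the remaining sum has the form (10) with $m=N$. Otherwise exactly one block does, and it is a row block $X$. Move its sum over $i$ to the outside. For fixed $i$, only $k_1,k_2\le a_i$ contribute. Each factor $(a_i)_{k(u)}$ with $u\in X$ is constant or is a function of just one of $k_1$, $k_2$ and $k_1+k_2$. We thus obtain one sum (10) with $m=a_i$ for each $i$. In both situations, the cost for each choice of $k_3,\dots,k_d$ is $O(N\log N)$.

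**Case 2: $\pi$ and $\pi'$ each have one block.** Move the sums over $i$ and $j$ to the outside. For fixed $(i,j)$, only vectors with all $k_e\le m_{ij}$ contribute. Fixing $k_3,\dots,k_d$ leaves a sum (10) with $m=m_{ij}$. By (1), the total cost is of order at most

$$\sum_{ij}m_{ij}^{q-1}\log N\le N^{q-3}\sum_{ij}m_{ij}^2\log N\le N^{q-1}\log N.$$

This proves the bound for $E[S^q]$. The bound for MI follows from (2), the binomial theorem, and the bounds for the lower moments. □

## 4. A Worked Example

We illustrate Theorem 1 on a table in which all four cases contribute. Let $N=6$, and let both clusterings have cluster sizes $(4,2)$. Write $\theta=3\log3$. The values of $f(n)=n\log n$ for $n=0,\dots,4$ are $0,0,2,\theta,8$, so

$$g_0=g_1=0,\qquad g_2=1,\qquad g_3=\frac{\theta-6}6,\qquad g_4=\frac{5-\theta}6.$$

The cell polynomials are

$$P_{11}=144x^2+96(\theta-6)x^3+96(5-\theta)x^4,\qquad P_{12}=P_{21}=24x^2,\qquad P_{22}=4x^2.$$

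The weights $h_2,\dots,h_6$ are $\frac1{30},\frac1{120},\frac1{360},\frac1{720},\frac1{720}$. Theorem 1 gives $E[S]=(46+8\theta)/15$, and the four terms of (4) give

$$E[S^2]=\frac{140+8\theta^2}{15}+\frac{48}{15}+\frac{48}{15}+\frac{80}{15}=\frac{316+8\theta^2}{15}.$$

As a check, $n_{22}$ takes the values $0,1,2$ with probabilities $\frac6{15},\frac8{15},\frac1{15}$. The corresponding values of $S$ are $6,\theta,10$, and these give the same two moments. Hence $\mathrm{Var}(\mathrm{MI})=\mathrm{Var}(S)/36\approx0.0482$.

## 5. Discussion and Conclusion

We have given an exact formula for the variance of mutual information under the permutation model. It lowers the arithmetic cost from $O(rcN^3)$ to $O(N^{4/3}\log^{2/3}N)$, with no restriction on the marginals. The method uses no property of the cell function, so it applies equally to the variation of information, the $G$-statistic and the Tsallis measures. It also yields the exact skewness in $O(N^2\log N)$ operations, which is below the earlier bound for the variance.

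The appropriate algorithm depends on the setting. If one clustering has a bounded number of clusters, formula (4) can be evaluated directly in $O(N\log N)$ operations. If both have many clusters, Theorem 3 avoids visiting all the cells. If at least $N$ comparisons are made on one dataset, Theorem 4 brings the average cost to $O(N\log^2N)$, close to the cost of reading the cluster labels.

Our results are worst-case bounds, and we report no timing experiments. An implementation would need multiple-precision arithmetic, whose cost is bounded in Theorem 5. The lower bound in Theorem 2 concerns arbitrary cell functions and does not apply to MI itself. We do not know whether the exact variance of MI can be computed in $\tilde O(N)$ arithmetic operations for all marginals without precomputation.

## References

Alon, N., Yuster, R., and Zwick, U. Finding and counting given length cycles. *Algorithmica*, 17(3):209–223, 1997.

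Brent, R. P. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23(2):242–251, 1976.

*Exact moments of discrete total variation in sparse multinomial histograms.* arXiv:2612.39104, 2026.

Haldane, J. B. S. The mean and variance of χ², when used as a test of homogeneity, when expectations are small. *Biometrika*, 31:346–355, 1940.

Hubert, L. and Arabie, P. Comparing partitions. *Journal of Classification*, 2:193–218, 1985.

Klede, K., Schwinn, L., Zanca, D., and Eskofier, B. FastAMI – a Monte Carlo approach to the adjustment for chance in clustering comparison metrics. In *AAAI*, 2023a. arXiv:2305.03022.

Klede, K., Altstidl, T., Zanca, D., and Eskofier, B. p-value adjustment for monotonous, unbiased, and fast clustering comparison. In *NeurIPS*, pp. 27113–27128, 2023b.

Lazarenko, D. and Bonald, T. Pairwise adjusted mutual information. arXiv:2103.12641, 2021.

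Mielke, P. W. and Berry, K. J. Non-asymptotic inferences based on the chi-square statistic for r by c contingency tables. *Journal of Statistical Planning and Inference*, 12:41–45, 1985.

Romano, S., Bailey, J., Vinh, N. X., and Verspoor, K. Standardized mutual information for clustering comparisons: One step further in adjustment for chance. In *ICML*, 2014.

Romano, S., Vinh, N. X., Bailey, J., and Verspoor, K. Adjusting for chance clustering comparison measures. *Journal of Machine Learning Research*, 17, 2016. arXiv:1512.01286.

Rota, G.-C. On the foundations of combinatorial theory I. Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 2:340–368, 1964.

Vinh, N. X., Epps, J., and Bailey, J. Information theoretic measures for clusterings comparison: Is a correction for chance necessary? In *ICML*, pp. 1073–1080, 2009.

von zur Gathen, J. and Gerhard, J. *Modern Computer Algebra*. Cambridge University Press, 3rd edition, 2013.
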